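# Convergence of Variational Inference Procedures for Arbitrary Overlapping Clusters and Deterministic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the potentials computed by structured variational inference converge to a stationary point. The result holds for every discrete target distribution and every choice of overlapping clusters, allows deterministic constraints, and shows that no new zeros arise in the limit. It covers all schedules whose $k$-th round has $k^{o(1)}$ updates. For every $\delta>0$, it can fail with $O(k^\delta)$ updates.

## 1. Introduction

A graphical model describes a distribution $P$ as a product of small tables. The description is compact, but marginals of $P$ are often too costly to compute. Variational methods therefore replace $P$ by a simpler product $Q$ and adjust its tables, called potentials, to reduce the KL divergence $D(Q\,\|\,P)$. Each reduction improves a lower bound on the likelihood of the evidence.

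Wiegerinck (2000) gave such a procedure for potentials on overlapping clusters of variables. Geiger, Meek & Wexler (2006) developed a faster version, VIP\*, which also handles deterministic constraints. Their main theorem, which covers both algorithms, states that each iteration lowers the divergence unless $Q$ is stationary. The values of the divergence therefore converge. This leaves open whether $Q$ converges, how fast, and whether its limit can assign probability zero to instantiations that were initially allowed.

Later convergence results concern more restricted families. Baqué, Hours, Fleuret & Fua (2015) proved convergence of the iterates, with rates, for a proximal modification of fully factorized mean field with a strictly positive target. Bhattacharya, Pati & Yang (2023) and Caprio, Corenflos & Power (2026) proved contraction for disjoint clusters under quantitative conditions on their interaction. General theorems on descent methods (Attouch, Bolte & Svaiter, 2013; Xu & Yin, 2017) assume that the iterates have a finite accumulation point. For overlapping clusters this assumption is the main difficulty, because the divergence is bounded and its gradient can vanish at infinity.

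We make three contributions. First, we prove that the unmodified updates converge, at a polynomial rate, to a stationary point with the same support as the initial distribution. No junction tree, positivity or weak interaction is assumed. For cyclic schedules, the total distance travelled by the log-potentials is at most linear in their initial norm, and convergence is geometric for generic targets. The proof rests on a one-sided gradient inequality that remains valid at infinity. Second, we show that the procedure recovers $P$ whenever the family can represent it, although Wiegerinck (2000, Section 3) remarked that this need not happen without a junction tree. Third, we show that our condition on the schedule cannot be relaxed to any polynomial growth.

## 2. Background

Our notation follows Geiger et al. (2006). Let $P(x)=\frac1{Z_P}\prod_i\Psi_i(d_i)$ be a distribution over finitely many finite-valued variables, where $d_i$ is the projection of $x$ on a set of variables $D_i$. Let $p$ be the smallest positive value of $P$. The approximation has the form $Q(x)\propto\prod_{j=1}^J\Phi_j(c_j)$ for arbitrary clusters $C_1,\dots,C_J$.

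Let $S$ be the support of the initial $Q$. Our only assumption is that $P>0$ on $S$, which says that the initial divergence is finite. We call $P$, the clusters and $S$ the *model*. The letter $K$ denotes a positive constant that depends only on the model and may change between occurrences. The Euclidean norm is written $|\cdot|$.

An instantiation $c_j$ is *active* if it is the projection of some $x\in S$. Collect the numbers $\theta_j(c_j)=\log\Phi_j(c_j)$, for active $c_j$, in a vector $\theta$. Let $T(x)$ be the vector indicating which active instantiations agree with $x$. Define

$$Q_\theta(x)\propto e^{\langle\theta,T(x)\rangle}\quad(x\in S),\qquad F(\theta)=D(Q_\theta\,\|\,P),\qquad q(\theta)=\min_{x\in S}Q_\theta(x).$$

Then $0\le F\le\log(1/p)$. Since $|T(x)|=\sqrt J$ on $S$,

$$|\log Q_\theta(x)-\log Q_{\theta'}(x)|\le2\sqrt J\,|\theta-\theta'|,\qquad \log\frac1{q(\theta)}\le K(1+|\theta|).\tag{1}$$

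Differentiation gives $\nabla F(\theta)=\Gamma(Q_\theta)$, where

$$\Gamma(Q)=\sum_{x:\,Q(x)>0}Q(x)T(x)\Big[\log\frac{Q(x)}{P(x)}-D(Q\,\|\,P)\Big].$$

The coordinate of $\nabla F$ indexed by $c_j$ is thus $Q(c_j)g_j(c_j)$, where $g_j(c_j)=E_Q[\log(Q/P)\mid c_j]-D(Q\,\|\,P)$. A point is *stationary* if $\nabla F=0$ there.

Wiegerinck's algorithm replaces $\theta_j(c_j)$ by $E_Q[\sum_i\log\Psi_i-\sum_{k\ne j}\log\Phi_k\mid c_j]$, up to an additive constant that does not affect $Q$. We fix this constant by writing the *update of $C_j$* as

$$\theta_j(c_j)\leftarrow\theta_j(c_j)-g_j(c_j)\qquad\text{for all active }c_j.\tag{2}$$

Inactive entries are left unchanged. Section 5 discusses other conventions.

Algorithm VIP\* stores $\Phi_j$ as a product of tables on subsets $C_{jl}$ and revises these together. Under two compatibility assumptions, Geiger et al. (2006, Lemma 3 and the proof of Theorem 1) identify this step with minimization over $\Phi_j$. The junction tree propagation that follows changes only the representation of $Q$. Hence VIP\* generates the same distributions as Eq. 2, and it suffices to study that equation.

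We use two classical inequalities. Pinsker's inequality is $\|Q-Q'\|_1^2\le2D(Q\,\|\,Q')$. The inequality of Łojasiewicz (1963) states that if $G$ is real analytic near $v^*$, then there are $\alpha<1$ and $M$ such that $|G(v)-G(v^*)|^\alpha\le M|\nabla G(v)|$ near $v^*$.

## 3. Potential Updates using Arbitrary Clusters and Schedules

We do not require the clusters to be visited in a fixed order.

**Definition:** A *round* is a finite sequence of updates in which every cluster occurs. A *schedule* is an infinite sequence of rounds, the $k$-th having $m_k$ updates. It is *bounded* if $\sup_km_k<\infty$, and *subpolynomial* if $m_k=O(k^\delta)$ for every $\delta>0$.

The cyclic schedule of VIP\* is bounded. If clusters are drawn independently with fixed positive probabilities, the time needed to see them all has exponential tails. Then $m_k=O(\log k)$ almost surely by the Borel–Cantelli lemma, so the schedule is subpolynomial.

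When the clusters cover the variables and form a junction tree, $Q(x)\ge\prod_jQ(c_j)$. Lower bounds on the cluster marginals then keep $Q$ away from zero. The following example shows that this argument fails in general.

**Example 1** *Let $A_1,A_2,A_3\in\{\pm1\}$, and let $C_i$ consist of the two variables other than $A_i$. Give $C_i$ the log-potential $a_i$ when its variables agree and $0$ otherwise. Say that an instantiation has type $0$ if all three variables agree, and type $i$ if $A_i$ differs from the other two. Its weight is $e^{a_1+a_2+a_3}$ or $e^{a_i}$, respectively.*

*Let $P$ be uniform and let $a_1=a_2=a_3\to-\infty$. Then $Q$ tends to the uniform distribution $R$ on the six instantiations of nonzero type. All cluster marginals of $R$ are at least $1/6$, and $\Gamma(R)=0$. Yet $D(R\,\|\,P)=\log(4/3)$, while the optimum is $0$.*

A convergence proof must exclude limits such as $R$. Section 6 shows that they do occur for suitable targets and schedules.

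## 4. Proof of Convergence

The proof uses four lemmas. Lemma 1 describes one update, and Lemma 2 bounds the Hessian of $F$. Lemma 3 is the main step: it bounds $|\nabla F|$ from below on the whole parameter space. Lemma 4 relates the length of a round to the gradient and to the decrease of $F$. Theorem 1 combines these estimates. Its summation technique is standard for bounded sequences (Absil, Mahony & Andrews, 2005; Attouch et al., 2013), and cutting a path at finitely many levels of the objective is familiar from Kurdyka (1998) and Josz (2023).

**Lemma 1** *Let the update of $C_j$ take $\theta,Q$ to $\theta',Q'$.*

*(a) $F(\theta)-F(\theta')=D(Q\,\|\,Q')$, and the $j$-th block of $\nabla F(\theta')$ is zero.*

*(b) $Q'(c_j)\ge p$ for all active $c_j$, and $Q'(x)\ge pQ(x)$ for all $x$.*

*(c) $|\theta'-\theta|\le K(1+|\theta|)$. If $0<\mu\le p$ and $Q(c_j)\ge\mu$ for all active $c_j$, then also $|\theta'-\theta|\le(K/\mu)\|Q'-Q\|_1$.*

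**Proof.** For active $c_j$, put

$$w(c_j)=\exp E_Q\Big[\log\frac{P(x)}{Q(x|c_j)}\,\Big|\,c_j\Big],\qquad \bar w=\sum_{c_j}w(c_j).$$

Entropy is non-negative, so $w(c_j)\ge p$. Jensen's inequality gives $w(c_j)\le P(c_j)$, so $\bar w\le1$. Eq. 2 preserves the conditionals $Q(x|c_j)$ and sets $Q'(c_j)=w(c_j)/\bar w$. This proves (b).

Every distribution $R$ with these conditionals satisfies

$$D(R\,\|\,P)=\sum_{c_j}R(c_j)\log\frac{R(c_j)}{w(c_j)}=D(R\,\|\,Q')-\log\bar w.$$

Thus $\theta'$ minimizes $F$ over the $j$-th block, and (a) follows.

The same identity gives $g_j(c_j)=\log[Q(c_j)/Q'(c_j)]-D(Q\,\|\,Q')$. Each $|g_j(c_j)|$ is therefore at most $2\max_{c_j}|\log Q(c_j)-\log Q'(c_j)|$. Part (c) follows from (b), Eq. 1, and the fact that $\log$ is $1/\mu$-Lipschitz on $[\mu,1]$. □

**Lemma 2** *The Hessian of $F$ has norm at most $L=4J(1+\log(1/p))$ everywhere.*

**Proof.** Let $u=\log(Q/P)$ and $\tilde T=T-E_QT$. The Hessian is $E_Q[\tilde T\tilde T^{\top}(1+u-F)]$, and $|\tilde T|^2\le2J$. Since $Q\log(P/Q)\le P/e$, we have $E_Q|u|\le F+2/e$. Hence $E_Q|1+u-F|\le2+2\log(1/p)$. □

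The next lemma treats the two sides of a level of $F$ differently. Placing a little mass outside the support of a boundary distribution lowers the divergence. As a result, a Łojasiewicz inequality survives above the level of that distribution, which is the side from which a descent method approaches it.

**Lemma 3** *There are $\alpha\in(\frac12,1)$ and a finite set $\Lambda\subset\mathbb R$, with $\min\Lambda<0$ and $\max\Lambda>\log(1/p)$, that have the following property. If $f^-<f^+$ are consecutive elements of $\Lambda$ and $f^-\le F(\theta)<f^+$, then*

$$K|\nabla F(\theta)|\ge\min\{r^\alpha,\ s+q(\theta)s^\alpha\},\qquad r=F(\theta)-f^-,\quad s=f^+-F(\theta).\tag{3}$$

**Proof.** Let $R$ lie in the closure of the family $\{Q_\theta\}$, let $U$ be its support, and let $f=D(R\,\|\,P)$. We show that for all $Q=Q_\theta$ near $R$, with $\alpha<1$ and $K$ depending for now on $R$,

$$K|\nabla F|\ge\begin{cases}(F-f)^\alpha&\text{if }F\ge f,\\ (f-F)+q(\theta)(f-F)^\alpha&\text{if }F<f.\end{cases}\tag{4}$$

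Let $V$ be the linear space of functions on $S$ spanned by the constants and the coordinates of $T$. Let $V_U$ be the space of their restrictions to $U$. For $v\in V_U$, let $G(v)$ be the divergence from $P$ of the distribution on $U$ proportional to $e^v$. This function is analytic.

Write $Q_U=Q(\cdot\,|U)$. The vector $\log Q_U$ lies in $V_U$ and tends to $\log R$ as $Q\to R$, so $\log R\in V_U$. At $\log Q_U$, the derivatives of $G$ along the coordinates of $T$ are the entries of $\Gamma(Q_U)$, and its derivative along the constants is zero. Abbreviate $G(\log Q_U)$ by $G$. The Łojasiewicz inequality gives, for $Q$ near $R$,

$$|G-f|^\alpha\le K|\Gamma(Q_U)|.\tag{5}$$

Shrink the neighborhood so that $|G-f|\le1$ and $|F-f|\le1$. If $U=S$, then $F=G$ and $Q_U=Q$, and Eq. 4 follows.

Suppose $U\ne S$. There is $h\in V$ with $h=0$ on $U$ and $h\ge1$ on $S\setminus U$. This is a classical fact about exponential families (Barndorff-Nielsen, 1978), and its proof is short. Take members $Q_n\to R$ of the family. Extend $\log Q_n|_U$ to $v_n\in V$ by a fixed linear right inverse of the restriction map. The $v_n$ are bounded, so $v_n-\log Q_n$ vanishes on $U$ and tends to $+\infty$ elsewhere. Any large $n$ gives $h$.

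Put

$$\varepsilon=Q(S\setminus U),\qquad\eta=\sum_{x\in S\setminus U}Q(x)\log\frac1{Q(x)}\ \ge\ \varepsilon\log\frac1\varepsilon.$$

Then $\varepsilon=o(\eta)$ as $Q\to R$. On $U$ we have $Q=(1-\varepsilon)Q_U$. Splitting the sums that define $F$ and $\Gamma$ into $U$ and $S\setminus U$ gives

$$F=G-\eta+O(\varepsilon),\qquad\Gamma(Q)=\Gamma(Q_U)+O(\eta).\tag{6}$$

In particular, $G-2\eta\le F<G$ near $R$.

Write $h=\langle\vartheta,T\rangle+\text{const}$. Near $R$, every $x\in S\setminus U$ satisfies $\log[Q(x)/P(x)]-F\le\frac12\log Q(x)$. Since $\log(Q/P)-F$ has mean zero,

$$\langle\vartheta,\nabla F\rangle=\sum_{x\in S\setminus U}Q(x)h(x)\Big[\log\frac{Q(x)}{P(x)}-F\Big]\le-\frac\eta2.$$

Hence $\eta\le K|\nabla F|$. Eq. 6 now gives $|\Gamma(Q_U)|\le K|\nabla F|$, and Eq. 5 gives $|G-f|^\alpha\le K|\nabla F|$.

If $F\ge f$, then $F-f\le G-f$, which proves the first case of Eq. 4. If $F<f$, then $f-F\le|G-f|+2\eta\le K|\nabla F|$ and $q(\theta)\le\varepsilon\le\eta\le K|\nabla F|$, which proves the second.

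The closure of the family is compact, so finitely many of these neighborhoods cover it. Let $\Lambda$ consist of their values $f$, together with $-1$ and $1+\log(1/p)$. Since $|F-f|\le1$ in each neighborhood, we may increase the exponents to a common $\alpha\in(\frac12,1)$ and take a common $K$. Finally, for $f\in\Lambda$, we have $F-f\ge r$ if $f\le F$, and $f-F\ge s$ otherwise. Thus Eq. 4 implies Eq. 3. □

Let $\theta^t$ be the parameter after $t$ updates, and let $\hat\theta^k$ be the parameter at the start of round $k\ge1$. Let $\ell_k$ be the sum of $|\theta^{t+1}-\theta^t|$ over round $k$, and put $\Delta_k=F(\hat\theta^k)-F(\hat\theta^{k+1})$. We write $K_m$ for constants that may also depend on $m$.

**Lemma 4** *(a) Both $|\nabla F(\hat\theta^k)|$ and $|\nabla F(\hat\theta^{k+1})|$ are at most $K\ell_k$.*

*(b) If $m_k\Delta_k\le p^2/8$, then $\ell_k^2\le Km_k\Delta_k$.*

*(c) If all $m_k\le m$, then $\ell_1\le K_m(1+|\theta^0|)$, and $\ell_k^2\le K_m\Delta_k$ for $k\ge2$.*

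**Proof.** Each block of $\nabla F$ vanishes at some time in the round, so Lemma 2 gives (a).

Let $\tau_k$ be the sum of $\|Q'-Q\|_1$ over the updates of the round. Lemma 1(a), Pinsker's inequality and Cauchy–Schwarz give $\tau_k^2\le2m_k\Delta_k$. In case (b), $\tau_k\le p/2$. Each active marginal is at least $p$ at some time in the round, and hence at least $p/2$ throughout it. Lemma 1(c) yields $\ell_k\le K\tau_k$.

In case (c), the first bound of Lemma 1(c), applied at most $m$ times, bounds $\ell_1$. After the first round, every cluster has been updated within the last $2m$ steps. By Lemma 1(b), all active marginals are then at least $p^{2m+1}$, so $\ell_k\le K_m\tau_k$. □

Let $\mathcal N$ be the space of vectors $\theta$ for which $\langle\theta,T\rangle$ is constant on $S$. Translation by $\mathcal N$ does not change $Q_\theta$.

**Definition:** A stationary point is *nondegenerate* if the Hessian of $F$ there is invertible on $\mathcal N^\perp$.

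**Theorem 1 (Convergence of the potentials)** *Consider any model and any initial $\theta^0$.*

*(i) Under a subpolynomial schedule, $\sum_t|\theta^{t+1}-\theta^t|<\infty$, and $\theta^t$ converges to a stationary point $\theta^\infty$. In particular, the distributions converge to a limit whose support is exactly $S$. There is $\beta>0$, depending only on the model, such that every such run satisfies*

$$|\theta^t-\theta^\infty|=O(t^{-\beta}),\qquad F(\theta^t)-F(\theta^\infty)=O(t^{-1-\beta}),$$

*with implied constants that may depend on the run.*

*(ii) If all $m_k\le m$, then $\sum_t|\theta^{t+1}-\theta^t|\le K_m(1+|\theta^0|)$.*

*(iii) If the schedule is bounded and $\theta^\infty$ is nondegenerate, then convergence is geometric.*

**Proof.** (i) Let $F^\infty$ be the limit of the non-increasing values $F(\theta^t)$, and put $e_k=F(\hat\theta^k)-F^\infty$. If some $e_k=0$, then Lemma 4 shows that all later rounds have length zero and that $\hat\theta^k$ is stationary. Assume therefore that all $e_k>0$.

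Choose consecutive elements of $\Lambda$ with $f^-\le F^\infty<f^+$. For large $k$, Eq. 3 applies at $\hat\theta^k$ with $r\ge e_k$ and with $s$ bounded away from zero. Since $e_k\to0$, we get $K|\nabla F(\hat\theta^k)|\ge e_k^\alpha$ for large $k$. By Lemma 4(a,b), again for large $k$,

$$m_k\Delta_k\ge\min\{p^2/8,\ e_k^{2\alpha}/K\}=e_k^{2\alpha}/K.$$

Convexity of $y\mapsto y^{1-2\alpha}$ gives

$$e_{k+1}^{1-2\alpha}-e_k^{1-2\alpha}\ge(2\alpha-1)e_k^{-2\alpha}\Delta_k\ge\frac1{Km_k}.$$

Summing, we obtain $e_k\le k^{-\rho+o(1)}$, where $\rho=1/(2\alpha-1)>1$. Thus $m_k\Delta_k\to0$, and Lemma 4(b) applies to all late rounds. By Cauchy–Schwarz,

$$\sum_{k=n}^{2n-1}\ell_k\le K\Big(e_n\sum_{k=n}^{2n-1}m_k\Big)^{1/2}\le n^{-(\rho-1)/2+o(1)}.$$

Summing over $n,2n,4n,\dots$ gives a bound of the same form for $\sum_{k\ge n}\ell_k$. The path therefore has finite length, and its limit is stationary by Lemma 4(a). Update $t$ belongs to round $t^{1-o(1)}$, so every $0<\beta<(\rho-1)/2$ gives the stated rates.

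(ii) In this part $K$ may depend on $m$. For $k\ge2$, Lemma 4 gives

$$\ell_k\le K,\qquad \ell_k\max\{|\nabla F(\hat\theta^k)|,|\nabla F(\hat\theta^{k+1})|\}\le K\Delta_k.\tag{7}$$

Cut each interval $[f^-,f^+)$ at its midpoint into two half-open intervals. The indices $k\ge2$ for which $F(\hat\theta^k)$ lies in a given half are consecutive. Let $k_0$ be the first of them. We claim that the rounds $k\ge k_0$ that begin and end in this half have total length at most $K(1+|\hat\theta^{k_0}|)$.

In a lower half, $s$ is bounded below, so Eq. 3 gives $K|\nabla F|\ge r^\alpha$. Let $r_k$ be the value of $r$ at $\hat\theta^k$. Rounds with $r_k=0$ have length zero. For the others, Eq. 7 and concavity give

$$\ell_k\le K(r_k-r_{k+1})r_k^{-\alpha}\le K(r_k^{1-\alpha}-r_{k+1}^{1-\alpha}).$$

The total is at most $K$.

In an upper half, $r$ is bounded below, so $K|\nabla F|\ge s+q(\theta)s^\alpha$. The values $s_k$ of $s$ at $\hat\theta^k$ are positive and non-decreasing. Using the gradient at the end of the round in Eq. 7, we obtain

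$$\ell_k\le\frac{K}{q(\hat\theta^{k+1})}\big(s_{k+1}^{1-\alpha}-s_k^{1-\alpha}\big),\qquad \ell_k\le K\log\frac{s_{k+1}}{s_k}.\tag{8}$$

Suppose the total length exceeds $1$, and let $k_1$ be the first index with $\ell_{k_0}+\dots+\ell_{k_1-1}>1$. This sum is at most $K$, so Eq. 1 gives $q(\hat\theta^k)\ge q(\hat\theta^{k_0})/K$ for $k_0\le k\le k_1$. Summing the first bound in Eq. 8 yields $1\le Ks_{k_1}^{1-\alpha}/q(\hat\theta^{k_0})$. Hence $\log(1/s_{k_1})\le K(1+|\hat\theta^{k_0}|)$. By the second bound, the remaining rounds in this half have total length at most $K\log[(f^+-f^-)/s_{k_1}]$. This proves the claim.

There are fewer than $2|\Lambda|$ halves, and each is left at most once, by a round of length at most $K$. Induction over the halves, starting from the bound on $\ell_1$, proves (ii).

(iii) By Taylor expansion on $\mathcal N^\perp$, we have $|F-F^\infty|=O(|\nabla F|^2)$ near $\theta^\infty$. Lemma 4 then gives $e_k=O(e_k-e_{k+1})$. So $e_k$ decreases geometrically, and $\ell_k\le K_m\sqrt{e_k}$. □

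The hypothesis of part (iii) holds after almost every perturbation of the target by cluster potentials.

**Theorem 2** *For Lebesgue almost every $\lambda$, all stationary points for the target $P_\lambda(x)\propto P(x)e^{\langle\lambda,T(x)\rangle}$ are nondegenerate. For these targets, every bounded schedule converges geometrically from every $\theta^0$.*

**Proof.** The covariance matrix $\Sigma(\theta)$ of $T$ under $Q_\theta$ has kernel $\mathcal N$, and $\nabla F\in\mathcal N^\perp$. Hence $H(\theta)=\Sigma(\theta)^{-1}\nabla F(\theta)$ is a smooth map from $\mathcal N^\perp$ to itself. The objective for $P_\lambda$ is $F-\langle\lambda,E_{Q_\theta}T\rangle$ plus a constant. Its gradient is $\Sigma(\theta)(H(\theta)-\lambda^\perp)$, where $\lambda^\perp$ is the projection of $\lambda$ on $\mathcal N^\perp$. At a stationary point, $H(\theta)=\lambda^\perp$ and the Hessian is $\Sigma(\theta)\,DH(\theta)$. By Sard's theorem, almost every $\lambda^\perp$ is a regular value of $H$. □

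## 5. Deterministic Potentials, Exact Recovery and Simultaneous Updates

Theorem 1 allows arbitrary zeros in $P$. For a bounded schedule, part (ii) and Eq. 1 also protect the initial support uniformly in time:

$$Q_{\theta^t}(x)\ge e^{-K_m(1+|\theta^0|)}\qquad\text{for all }t\text{ and all }x\in S.$$

Geiger et al. (2006) revise inactive entries as well, using a convention for conditioning on events of probability zero. This may enlarge the support, which by their Theorem 1 stays inside that of $P$. Under any convention with this property, the support never shrinks and grows only finitely often. After its last enlargement the distributions follow Eq. 2, so our Theorem 1 applies from that time on.

The next result identifies the limit when the family contains the target.

**Theorem 3** *Suppose that $S$ is the support of $P$ and that $P=Q_{\theta^*}$ for some $\theta^*$. The latter condition holds, in particular, if each $D_i$ is contained in a cluster. Then $Q_{\theta^t}\to P$ for every $\theta^0$ and every subpolynomial schedule. For bounded schedules the convergence is geometric.*

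**Proof.** On $S$, $\log(Q_\theta/P)=\langle\theta-\theta^*,T\rangle+\text{const}$, so $\nabla F(\theta)=\Sigma(\theta)(\theta-\theta^*)$. The stationary points therefore form the set $\theta^*+\mathcal N$. All of them represent $P$, and all have Hessian $\Sigma(\theta^*)$, so they are nondegenerate. Apply Theorem 1. □

Thus the running intersection property assumed by Wiegerinck (2000, Section 3) is not needed for convergence to $P$, provided that the initial support is correct. Theorem 3 also shows that the linear growth in Theorem 1(ii) is optimal, since the path must reach $\theta^*+\mathcal N$.

The compatibility assumptions of VIP\* are what allow it to revise several tables at once. When they fail, we may take all the subsets $C_{jl}$ as clusters and revise every table simultaneously by a gradient step:

$$\Phi_j(c_j)\leftarrow\Phi_j(c_j)\exp\{-\gamma\,Q(c_j)g_j(c_j)\}\qquad\text{for all }j\text{ and all active }c_j.\tag{9}$$

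**Corollary 1** *For $0<\gamma<1/L$, the iteration in Eq. 9 satisfies the conclusions of Theorems 1–3 for bounded schedules, with constants that may depend on $\gamma$. If all stationary points are nondegenerate, its limit is a local minimum for almost every $\theta^0$.*

**Proof.** Eq. 9 reads $\theta\leftarrow\theta-\gamma\nabla F(\theta)$. Regard each step as a round with $m_k=1$. By Lemma 2, $\Delta_k\ge\ell_k^2/(2\gamma)$, and the gradients at both ends have norm at most $(L+1/\gamma)\ell_k$. So Lemma 4 holds, and this is the only property of the updates used in Theorem 1.

For a $C^2$ function whose Hessian has norm at most $L$, gradient descent with $0<\gamma<1/L$ converges to a stationary point with a negative Hessian eigenvalue only from a null set of initial points (Lee et al., 2019). A nondegenerate stationary point without such an eigenvalue is a local minimum. □

## 6. Divergence via Polynomially Long Rounds

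We now show that the restriction to subpolynomial schedules is sharp. We couple the three variables of Example 1 to a small oscillating field. The schedule follows the field upward with one pair of clusters and downward with another, and each oscillation lowers all three log-potentials.

The field is driven by a variable $Y$, which the next lemma supplies. For a finitely supported distribution $\nu$ on $\mathbb R$, let $E_\zeta$ denote expectation under the distribution proportional to $\nu(y)e^{\zeta y}$.

**Lemma 5** *For every odd $N\ge5$ there are such a $\nu$, a number $c>0$ and functions $w_0,w_1$ for which, as $\zeta\to0$,*

$$E_\zeta Y=\operatorname{artanh}\zeta-c\zeta^N+O(\zeta^{N+1}),$$

$$E_\zeta w_1=\tfrac2c\zeta^3+O(\zeta^{N+4}),\qquad E_\zeta w_0=-\tfrac2c\zeta^4+\zeta^{N+3}+O(\zeta^{N+4}).$$

**Proof.** Consider the symmetric infinitely divisible law with Lévy density $e^{-|y|}/(2y^2)$ and no Gaussian part. It has infinite support, and for $|\zeta|<1$ its cumulant generating function is

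$$\int(\cosh\zeta y-1)\frac{e^{-|y|}}{2y^2}\,dy.$$

The second derivative of this function is $1/(1-\zeta^2)$, so the first is $\operatorname{artanh}\zeta$.

The $n$-point Gauss quadrature rule of this law is a distribution $\nu_n$ with $n$ atoms, the same moments through order $2n-1$, and a strictly smaller moment of order $2n$. Put $\nu=\frac12(\nu_{(N+1)/2}+\nu_{N+4})$. Its cumulants agree with those of the law through order $N$, and its cumulant of order $N+1$ is smaller. This gives the first expansion.

Since $\nu$ has at least $N+4$ atoms, a Vandermonde system lets us prescribe the Taylor polynomial of degree $N+3$ of $\sum_y\nu(y)w(y)e^{\zeta y}$ by choosing $w$. The same is then true of $E_\zeta w$. □

Let $A_1,A_2,A_3$ and $C_1,C_2,C_3$ be as in Example 1. Add the variables $Y$ and $B,Z\in\{\pm1\}$, each forming its own cluster. Let $\sigma$ take the value $\sigma_i$ on instantiations of type $i$, where $\sigma_1=1$, $\sigma_2=-1$ and $\sigma_0=\sigma_3=0$. Put $W(y,z)=w_0(y)+zw_1(y)$, and let $M$ be the maximum of $|W|$ over $|z|\le1$ and the support of $\nu$. Fix $\kappa>0$ with $3\kappa^2M^2\le\frac14$, let $\xi=\sqrt{3/2}$, and define

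$$P\propto\nu(Y)\exp\{\xi\sigma B+\kappa B\,W(Y,Z)+YZ\}.$$

Under $Q$, the triple $(A_1,A_2,A_3)$ and the variables $B,Y,Z$ are independent. Write $b=E_QB$, $z=E_QZ$, $\overline W=E_QW(Y,Z)$ and $h=\xi b$. The updates of the three single-variable clusters are

$$b\leftarrow\tanh(\xi E_Q\sigma+\kappa\overline W),\qquad z\leftarrow\tanh(E_QY+\kappa bE_Qw_1),\qquad Q(y)\propto\nu(y)e^{zy+\kappa bW(y,z)}.\tag{10}$$

The other updates are conveniently described by the numbers $v_i=a_i-h\sigma_i$, $i=1,2,3$.

**Lemma 6** *Let $\omega>0$ be sufficiently small. Suppose that $|h|\le\frac1{20}$, and fix $i$ with $e^{a_i}\le\omega$.*

*(a) If $|v_j-v_i|\le\frac12$ for all $j$, then $O(\log(1/\omega))$ alternating updates of the two pair clusters other than $C_i$ give $|v_j-v_i|\le4\omega$ for all $j$. They leave $a_i$ unchanged.*

*(b) If $|v_j-v_i|\le9\omega$ for all $j$, then $E_Q\sigma=\frac23h+O(|h|^3+\omega)$.*

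**Proof.** Up to a common constant, the conditional mean of $\log(Q/P)$ given $(A_1,A_2,A_3)$ is $v_l$ on type $l\ge1$ and $a_1+a_2+a_3$ on type $0$. Let $\{i,j,k\}=\{1,2,3\}$. An agreeing instantiation of $C_j$ has one completion of type $0$ and one of type $j$. A disagreeing one has completions of types $i$ and $k$. So Eq. 2 preserves the form of the log-potentials, up to additive constants, and gives

$$v_j\leftarrow\frac{e^{a_i}v_i+e^{a_k}v_k}{e^{a_i}+e^{a_k}}-\frac{e^{a_i+a_k}}{1+e^{a_i+a_k}}\,(a_i+a_k+h\sigma_j).$$

In case (a), $|a_k-a_i|\le0.6<\log2$. The weight of $v_k$ is thus at most $\frac23$, and the last term has absolute value at most $2e^{2a_i}(2|a_i|+1)\le\omega$. After the update,

$$|v_j-v_i|\le\tfrac23|v_k-v_i|+\omega.\tag{11}$$

The hypothesis is preserved when $\omega\le\frac16$, and iteration proves (a). In case (b), the weights in Example 1 give $E_Q\sigma=2\sinh h/(1+2\cosh h)+O(\omega)$. □

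**Theorem 4** *For every $\delta>0$ there are a strictly positive target on six variables, six clusters, a strictly positive initial distribution, and a schedule with $m_k=O(k^\delta)$, for which the distributions converge to a limit $R$ that has zeros. The log-potentials are unbounded, and $R$ is not a local minimum of the divergence on the closure of the family.*

**Proof.** Use the model above with an odd $N\ge5$ such that $6/(N-1)\le\delta$. Let $\zeta$ denote the value of $z$ at the start of a round, and put $\omega=\zeta^{N+4}$. We show that, if $\zeta>0$ is small enough, a round can be chosen to preserve the conditions

$$|b|\le3\kappa\zeta^{N+3},\qquad e^{a_1}\le\omega,\qquad\max_{i,j}|v_i-v_j|\le9\omega.\tag{12}$$

They hold initially if $b=0$ and $a_1=a_2=a_3=\log\omega$. We start $Y$ with distribution $\nu$.

An *$i$-move* is an update of $B$ followed by the updates of Lemma 6(a). Suppose that $|b|\le2\zeta^{N-2}$, $\overline W=O(\zeta^{N+3})$, $e^{a_i}\le\omega$, and the last condition of Eq. 12 holds. Since $\frac23\xi^2=1$ and $3(N-2)\ge N+4$, Eq. 10 and Lemma 6(b) show that the update of $B$ is

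$$b\leftarrow b+\kappa\overline W+O(\omega).\tag{13}$$

This changes the $v_j$ by $O(\zeta^{N+3})$. Lemma 6(a) therefore applies, and the move ends with all differences between the $v_j$ at most $8\omega$. A round consists of four steps.

*Step 1. Update $Y$.* Tilting a distribution by $e^{\kappa bW}$ changes the mean of a function $f$ by at most $\kappa|b|M\max|f|$, because the derivative along the tilt is a covariance. By Eq. 12, the choice of $\kappa$ and Lemma 5, for the rest of the round and for any current value of $z$,

$$\Big|\overline W-\tfrac2c\zeta^3(z-\zeta)-\zeta^{N+3}\Big|\le\tfrac14\zeta^{N+3}+O(\omega).\tag{14}$$

Likewise, $E_QY=\operatorname{artanh}\zeta-c\zeta^N+O(\zeta^{N+1})$ and $E_Qw_1=O(\zeta^3)$.

*Step 2. Make $1$-moves until $b\ge\zeta^{N-2}$.* Here $z=\zeta$. By Eqs. 13 and 14, each move increases $b$ by an amount between $\frac12\kappa\zeta^{N+3}$ and $2\kappa\zeta^{N+3}$. The step ends after $O(\zeta^{-5})$ moves, with $b\le2\zeta^{N-2}$. The value $a_1$ is unchanged, and

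$$a_2=a_1-2\xi b+O(\omega)\le a_1-2\zeta^{N-2}.$$

In particular, $e^{a_2}\le\omega$.

*Step 3. Update $Z$.* Since $bE_Qw_1=O(\zeta^{N+1})$, the new value of $z$ is

$$\zeta'=\zeta-c\zeta^N+O(\zeta^{N+1}).\tag{15}$$

Eq. 14 now gives $|\overline W+\zeta^{N+3}|\le\frac14\zeta^{N+3}+O(\omega)$.

*Step 4. Make $2$-moves until $b\le0$.* Each move decreases $b$ by an amount between $\frac12\kappa\zeta^{N+3}$ and $2\kappa\zeta^{N+3}$. The step ends after $O(\zeta^{-5})$ moves, with $|b|\le2\kappa\zeta^{N+3}$. The value $a_2$ is unchanged, and $a_1=a_2+2\xi b+O(\omega)\le a_2+O(\omega)$.

All six clusters have now been updated. During the round, $a_1$ has fallen by at least $\zeta^{N-2}$, whereas replacing $\zeta$ by $\zeta'$ lowers $\log\omega$ by only $O(\zeta^{N-1})$. Also $0<\zeta'<\zeta$ and $\zeta'/\zeta=1-O(\zeta^{N-1})$. Hence Eq. 12 holds for $\zeta'$, and the construction continues indefinitely.

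By Eq. 15, each round increases $\zeta^{1-N}$ by $c(N-1)+O(\zeta)$. The value $\zeta_k$ in round $k$ is therefore of order $k^{-1/(N-1)}$, and

$$m_k=O\big(\zeta_k^{-5}\log(1/\zeta_k)\big)=O(k^\delta).$$

Along the run, $b,z\to0$, the distribution of $Y$ tends to $\nu$, all $a_i\to-\infty$, and all $a_i-a_j\to0$. Eq. 11 ensures that the last two statements also hold inside the moves. So $Q$ converges to the product $R$ of $\nu$, uniform distributions for $B$ and $Z$, and the uniform distribution on the six triples of nonzero type. By Eq. 1, the log-potentials are unbounded.

Finally, take the members of the family with $b=z=0$, $Y\sim\nu$ and $a_1=a_2=a_3\to-\infty$. They tend to $R$, and they equal $R$ when conditioned on its support. By Eq. 6, their divergence is eventually smaller than that of $R$. □

## 7. Discussion

We have strengthened the monotonicity theorem of Geiger et al. (2006) to convergence of the potentials, for arbitrary clusters and deterministic constraints. The limit is stationary and has no new zeros, and it equals $P$ when $P$ belongs to the family. The conclusion holds for all subpolynomial schedules, while no polynomial bound on the rounds suffices for all models.

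Lemma 3 uses nothing about $T$ beyond the finiteness of $S$, so it applies to every exponential family on a finite set. The idea that entropy keeps iterates away from the boundary also appears in work on regularized policy gradient methods. Mei, Xiao, Szepesvári & Schuurmans (2020) treat the family of all positive distributions, and Chen, Šiška & Szpruch (2026) use features for which the KL term grows without bound. In our setting the family need not contain the target, and the divergence is bounded.

Two limitations remain. The constants $K_m$ and $\beta$ come from compactness and the Łojasiewicz inequality, so they are not explicit and give no running time polynomial in the number of variables. Also, for general targets, the limit of Eq. 2 is shown only to be stationary, and we give no bound on its approximation error.
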